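# Dimension-Free Regret in Contextual Dynamic Pricing Is Generic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When price sensitivity depends on $d$ features, the worst-case regret of dynamic pricing is of order $\sqrt{dT}$. Chai, Duan, Fan and Wang removed the factor $\sqrt d$ for linear demand, under an anti-concentration condition that fails once the features include an intercept and a binary variable. We show that dimension-free regret is typical. For generalized linear demand, features with bounded kurtosis and a mild lower bound on their norm, and most parameters in any small cube, localized exploration has regret $O(\sqrt T)$ beyond a polynomial horizon. For linear demand we treat every bounded feature distribution. At almost every parameter, the number of directions that require exploration is given by a formula from rigidity theory, and it never exceeds the kurtosis of the features. Under Gaussian noise we determine the local minimax regret at these parameters, including its leading constant. One algorithm attains all the upper bounds without knowing the feature distribution.

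## 1 Introduction

A seller who personalizes prices must learn both the level and the slope of demand as functions of customer features. Some of this learning is free, because different customers are offered different prices. The rest requires experiments that lose revenue. The cost of adding features depends on how many parameter directions are of the second kind.

Chai et al. (2024) called this number the *degenerate dimension* and bounded the regret in terms of it. They showed that it equals one for linear demand, provided that quadratic forms in the features are anti-concentrated and the two coefficient vectors are not collinear. The regret is then $O(\sqrt T\log T)$ at long horizons.

Their condition forbids every quadratic identity of rank at most four among the features. Categorical variables always satisfy such identities. For example, the product of two weekday indicators in their own data study is zero. Outside this condition, the size of the degenerate dimension was left open, as was the case of nonlinear demand. We show that at typical parameters it is controlled by the kurtosis $\kappa$ of the features, however large $d$ is.

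**Our contributions.**

1. *Dimension-free regret for most parameters.* For every smooth increasing link, we prove $O(\sqrt{\kappa T})$ regret at polynomial horizons, after a small random perturbation of the slope coefficients (Theorem 1). A weak norm condition replaces anti-concentration, and no separation of the parameters is assumed. The main ingredient is a spectral gap for the information matrix of the optimal policy (Theorem 2).

2. *The degenerate dimension of every feature distribution.* For linear demand, we identify its almost-everywhere value $k$ as a rigidity invariant of the support. We prove the sharp inequality $k\le\kappa$, with no further assumption (Theorem 3).

3. *The exact regret.* For linear demand with Gaussian noise of variance $\sigma^2$, the local minimax regret at almost every parameter is $(\mathcal C+o(1))\sqrt T$, where $\mathcal C$ is the value of a design problem on the $k$ degenerate directions (Theorem 4). We show that $\mathcal C\le\sigma\bar p\sqrt\kappa$, where $\bar p$ is the maximum price, and we give a closed form when $k=1$.

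**Related works.** Without features, the rate $\sqrt T$ is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Ban and Keskin (2021) introduced the model studied here. Xu and Wang (2024) and Zhao et al. (2024) established the worst-case rate $\sqrt{dT}$, up to logarithms, for binary and generalized linear demand. Our algorithm keeps the three stages of Chai et al. (2024) and changes their lengths and the perturbation rule.

Gradina (2026) obtains a sharp $\sqrt T$ constant in a scalar model where only injected random probes are informative, and reviews earlier experiment-design approximations to regret. In pricing all price variation is informative, including the variation caused by re-estimation, and our lower bound accounts for this.

Theorem 1 is a smoothed analysis in the sense of Spielman and Teng (2004). Kannan et al. (2018) and Bastani et al. (2021) obtain free exploration from perturbed or diverse *contexts*. We leave the contexts unchanged and perturb the parameter once. For finite supports, the rank formula in Theorem 3(a) is a case of a theorem of Lovász (1977), which Lovász and Yemini (1982) applied to planar rigidity; see also Raz and Wigderson (2019) and Bernstein (2020). We include a short proof. To our knowledge, its connection to pricing and the kurtosis bound are new.

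**Paper organization.** Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator or $L^2(\mu)$ norm, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are ordered increasingly: $\lambda_1\le\lambda_2\le\cdots$. A vector $h\in\mathbb R^{2d}$ is written $(u,v)$ with $u,v\in\mathbb R^d$.

## 2 Problem set-up

**Demand model.** The contexts $x_t$ are i.i.d. from an unknown law $\mu$ with compact support $\mathcal X\subset\mathbb R^d$ and nonsingular $\Sigma=\mathbb E[xx^\top]$. Its *kurtosis* is
$$\kappa=\sup_{v\ne0}\frac{\mathbb E(x^\top v)^4}{\{\mathbb E(x^\top v)^2\}^2}.$$
For $\theta=(\alpha,\beta)$, put $a_\theta(x)=x^\top\alpha$ and $b_\theta(x)=x^\top\beta$. The seller sees $x_t$, posts $p_t\in[\underline p,\bar p]\subset(0,\infty)$, and observes
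$$D_t=g(z_t^\top\theta)+\varepsilon_t,\qquad z_t=(x_t,-p_tx_t).$$
Given the past and $(x_t,p_t)$, the noise is centered and $\sigma$-sub-Gaussian, with a law that does not depend on the past. The seller knows $g$, $\sigma$ and the horizon $T$.

**Optimal prices.** The expected revenue is $r_\theta(x,p)=p\,g(a_\theta(x)-p\,b_\theta(x))$. Substituting $s=p\,b_\theta(x)$ gives the usual form of the optimal price,
$$p_\theta(x)=\frac{\psi(a_\theta(x))}{b_\theta(x)},$$
where the known function $\psi(a)$ maximizes $s\,g(a-s)$ on the relevant range. We assume that $g$ and $\psi$ are twice continuously differentiable on $\mathbb R$, with $1\le g'\le L$ and $|g''|,|\psi'|,|\psi''|\le L$.

*Linear demand* is the case $g(s)=s$ and $\psi(a)=a/2$. Logit, probit and exponential links are covered when the intercepts and slopes have known bounds: rescale the demand and modify $g$ and $\psi$ outside the relevant intervals.

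We call $\theta$ *admissible* if, for all $x\in\mathcal X$, we have $b_\theta(x)>0$, and $p_\theta(x)$ lies in $(\underline p,\bar p)$ and maximizes $r_\theta(x,\cdot)$ over $[\underline p,\bar p]$. The true parameter is admissible. In particular, $0\notin\mathcal X$.

**Regret.** With $r^\star_\theta(x)=r_\theta(x,p_\theta(x))$, the regret is
$$\mathcal R_T(\theta)=\mathbb E\sum_{t=1}^T\{r_\theta^\star(x_t)-r_\theta(x_t,p_t)\}.$$
Taylor's theorem gives
$$r^\star_\theta(x)-r_\theta(x,p)\le\varrho\, b_\theta(x)\{p-p_\theta(x)\}^2,\qquad \varrho=\sup g'+\tfrac12\bar p\,\max_{\mathcal X}b_\theta\,\sup|g''|.\tag{2.1}$$
For linear demand this is an equality with $\varrho=1$.

**Degenerate directions.** For a finite measure $\nu$ on $\mathcal X$, define symmetric $2d\times2d$ matrices by
$$h^\top S_\theta h=\mathbb E\,(x^\top u-p_\theta(x)\,x^\top v)^2,\qquad h^\top W_\nu h=\int(x^\top v)^2\,d\nu,$$
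$$H_\theta=\mathbb E\big[b_\theta\,\nabla_\theta p_\theta\,\nabla_\theta p_\theta^\top\big].$$
The matrix $S_\theta$ measures the information supplied by optimal prices, $W_\nu$ the information supplied by perturbing them, and $H_\theta$ the cost of estimation error. We call $k(\theta)=\dim\ker S_\theta$ the *degenerate dimension*. It is the limit as $\eta\downarrow0$ of the quantity $\widetilde d(\eta)=\sum_j\min\{\eta^2/\lambda_j(S_\theta),1\}$ of Chai et al. (2024).

## 3 Localized exploration with a fitted design

Set
$$T_1=\lceil T^{2/5}\rceil,\qquad T_2=\lceil T^{3/5}\rceil,\qquad \eta^2=\sqrt T/T_2,\qquad \Lambda=d\log T.$$
Partition $\mathbb R^d$ into at most $\log T$ Borel cells, so that the largest diameter of a cell meeting any given bounded set tends to zero as $T\to\infty$. A slowly refined grid on a slowly growing cube, together with the complement of the cube, will do. Let $\mathcal W_T$ be the set of functions that are constant on each cell and take values in $[1/\Lambda,\Lambda]$.

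To *fit* the model to a batch of data, we solve
$$\sum_t\{D_t-g(z_t^\top\theta')\}z_t=0\tag{3.1}$$
for $\theta'$. For linear demand this is least squares.

**Stage 1: Burn-in.** For $T_1$ periods, post $\underline p$ or $\bar p$ according to a fair coin. Fit $\widetilde\theta$ to these data.

**Stage 2: Localized exploration.** Define
$$\Phi_{\theta,\eta}(w)=\mathbb E[b_\theta w]+\sigma^2\operatorname{tr}\big\{H_\theta\,Q(w)^{-1}\big\},\qquad Q(w)=\eta^{-2}S_\theta+W_{w\mu}.\tag{3.2}$$
Let $\widehat\Phi$ be the same expression with $\theta$ replaced by $\widetilde\theta$ and $\mu$ replaced by the empirical law of the Stage 1 contexts. Let $\widehat w$ minimize $\widehat\Phi$ over $\mathcal W_T$. This is a convex program in at most $\log T$ variables. For $T_2$ periods, post
$$p_t=p_{\widetilde\theta}(x_t)+\xi_t\,\eta\sqrt{\widehat w(x_t)},$$
where the $\xi_t$ are independent fair signs. Fit $\widehat\theta$ to the Stage 2 data.

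**Stage 3: Committing.** Post $p_{\widehat\theta}(x_t)$ in all remaining periods.

Prices are always clipped to $[\underline p,\bar p]$. If any step is undefined, the algorithm posts $\underline p$.

## 4 Theoretical guarantees

### 4.1 Dimension-free regret for most parameters

#### 4.1.1 Assumptions

The following assumption is used only for the results of this subsection.

**Assumption 1.** For some $\chi\ge1$ and $\gamma\in(0,1]$,
$$I\preceq\Sigma\preceq\chi I,\qquad \mathbb E\big[|x|^2xx^\top\big]\succeq\gamma d\,I.$$

The second condition holds whenever $|x|^2\ge\gamma d$ on $\mathcal X$. It also follows from the anti-concentration condition of Chai et al. (2024), namely
$$\mathbb E(x^\top Ax)^2\ge c\|A\|_F^2\quad\text{for all symmetric $A$ of rank at most four.}\tag{4.1}$$
To see this, take $A=(e_jv^\top+ve_j^\top)/2$ and sum over $j$. The converse is false. The vector $x=(1,\xi_2,\dots,\xi_d)$, with independent fair signs, has $\chi=\gamma=1$ and $\kappa\le3$, but $x_1^2-x_2^2=0$.

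Fix $b_1,b_2,\iota>0$. An admissible $\theta$ is *regular* if $b_1\le b_\theta\le b_2$ and $\underline p+\iota\le p_\theta\le\bar p-\iota$ on $\mathcal X$.

A random vector is *$\tau$-diffuse* if each coordinate has conditional density at most $1/\tau$ given the others. Examples are the uniform law on any axis-parallel cube of side $\tau$, and $\mathcal N(\beta_0,\tau^2I)$ for any $\beta_0$.

In Theorems 1 and 2, $C$ depends only on $(L,\sigma,\underline p,\bar p,b_1,b_2,\iota,\chi)$, and $C_0$ is an absolute constant.

#### 4.1.2 Main result

**Theorem 1 (Dimension-free regret is generic).** Suppose Assumption 1 holds, and let $R=\max_{\mathcal X}|x|$. Fix any $\alpha$ and any $\tau,\delta\in(0,1]$, and let $\beta$ be $\tau$-diffuse. With probability at least $1-\delta$ over $\beta$, the following holds. If $\theta=(\alpha,\beta)$ is regular, the algorithm of Section 3 satisfies
$$\mathcal R_T(\theta)\le C\sqrt{\kappa T/\gamma}\qquad\text{for all }T\ge\Big(\frac{C\,d\,R}{\tau\delta}\Big)^{C_0}.$$

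The perturbation size and the failure probability enter only the threshold on $T$. Both may therefore be polynomially small in $d$. Well-conditioned sub-Gaussian features have $\kappa=O(1)$. The algorithm is given none of $\kappa,\gamma,\tau,\delta$.

The theorem rests on the following estimate.

**Theorem 2 (Spectral gap).** In the setting of Theorem 1, let $K=\lceil8\kappa\chi^2/\gamma\rceil$ and suppose $K\le2d$. For every $s>0$,
$$\mathbb P\big\{\theta\text{ is regular and }\lambda_K(S_\theta)\le s^2\big\}\le C\,d^{3/2}s/\tau.$$

In particular, outside an event of probability $\delta$, a regular $\theta$ has $\widetilde d(\eta)\le K+Cd^4\eta^2/(\tau\delta)^2$ for all $\eta$. Theorem 2 needs an exceptional set, since $k(\theta)=d$ whenever $p_\theta$ is constant.

The proof compares two facts. First, for every link, $1/p_\theta$ is linear in $\beta$. As one coordinate of $\beta$ varies, the graph of the associated design operator therefore traces an algebraic curve of degree at most $d$ in a Grassmannian, and such a curve has length at most $\pi d$. Second, wherever $S_\theta$ has $K$ small eigenvalues, the graph must move very fast. Hence such parameters are rare.

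**Comparison with earlier bounds.** The bound of Zhao et al. (2024) for generalized linear demand is $O(\sqrt{dT\log T})$. The dimension-free bound of Chai et al. (2024) requires linear demand and (4.1), and it carries a factor $\log T$. Under those hypotheses, their result holds for every sufficiently non-collinear parameter, and its threshold $T\gtrsim d^4\log^2T$ is smaller than ours. We have not optimized $C_0$.

### 4.2 The degenerate dimension of an arbitrary feature distribution

For the rest of Section 4, demand is linear and Assumption 1 is dropped. A *cover* of a set is a finite family of nonzero linear subspaces $U_1,\dots,U_m$ whose union contains the set. Its *cost* is $\sum_i(2\dim U_i-1)$. Define
$$k=2d-\min_{\text{covers of }\mathcal X}\ \sum_i(2\dim U_i-1).\tag{4.2}$$
The cover $\{\mathbb R^d\}$ shows that $k\ge1$. We call $\mathcal X$ *rigid* if $k=1$.

**Theorem 3 (Rigidity and kurtosis).** For every feature distribution $\mu$ as in Section 2:

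(a) Every admissible $\theta$ has $k(\theta)\ge k$. Equality holds outside a proper algebraic subset of $\mathbb R^{2d}$.

(b) $k\le\kappa$.

We call an admissible $\theta$ *generic* if $k(\theta)=k$. The generic parameters form an open set of full measure among the admissible ones.

Part (b) is sharp. If $\mu$ is uniform on $\{e_1,\dots,e_d\}$, then $k=\kappa=d$.

### 4.3 The exact local minimax regret

Let the columns of $Z$ be a basis of $\ker S_\theta$, and put
$$\mathcal C(\theta)=\inf_\nu\Big\{\int b_\theta\,d\nu+\sigma^2\operatorname{tr}\big[(Z^\top H_\theta Z)(Z^\top W_\nu Z)^{-1}\big]\Big\}.\tag{4.3}$$
The infimum is over finite measures on $\mathcal X$, and the trace is $+\infty$ if the inverse does not exist. The value does not depend on the basis.

**Theorem 4 (Matching bounds).** Let $\theta_0$ be admissible.

(a) The algorithm of Section 3 satisfies
$$\lim_{r\downarrow0}\ \limsup_{T\to\infty}\ \sup_{|\theta-\theta_0|\le r}\frac{\mathcal R_T(\theta)}{\sqrt T}\le\mathcal C(\theta_0).$$

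(b) Suppose $\theta_0$ is generic and the noise is $\mathcal N(0,\sigma^2)$. Every sequence of policies, even one that knows $\mu$ and $\theta_0$, satisfies
$$\liminf_{T\to\infty}\ \sup_{|\theta-\theta_0|\le T^{-1/6}}\frac{\mathcal R_T(\theta)}{\sqrt T}\ge\mathcal C(\theta_0).$$

**Corollary 5.** Let $\theta$ be generic.

(a) For every $\mu$,
$$\mathcal C(\theta)\le\sigma\sqrt{k\,\mathbb E[p_\theta^2]}\le\sigma\bar p\sqrt\kappa.$$

(b) If $\mathcal X$ is rigid, then
$$\mathcal C(\theta)=\sigma\sqrt{\frac{\mathbb E[r_\theta^\star]}{\max_{\mathcal X}b_\theta}}.$$

(c) If $\mu$ is uniform on $n$ points, then $\mathcal C(\theta)\ge\sigma\underline p\,k/\sqrt n$.

By part (a), bounded kurtosis alone makes the asymptotic regret dimension-free at almost every parameter. In the rigid case, the optimal design concentrates its experiments on the most price-sensitive customers. With no features, part (b) gives the local minimax regret $(\sigma p_\theta+o(1))\sqrt T$ for the model of Keskin and Zeevi (2014).

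## 5 Examples

These examples concern linear demand and generic parameters.

**Example 1 (Continuous and categorical features).** If $\mathcal X$ is not contained in a finite union of proper subspaces, then (4.2) shows that it is rigid.

The data study of Chai et al. (2024) uses seven weekday indicators and two continuous features, so $d=9$ and (4.1) fails. Suppose the continuous features have a joint density on each day. Every cover must then place each day's support inside a single subspace, and a subspace containing $j$ days has dimension at least $j+2$. The cost is therefore at least $\sum_i(2j_i+3)\ge17=2d-1$, where $\sum_ij_i=7$. This design is rigid.

**Example 2 (A threshold in the number of customer types).** Let $\mu$ be uniform on $n\ge d\ge2$ points, any $d$ of which are linearly independent. A proper subspace of dimension $j$ contains at most $j$ of them, so
$$k=\max\{2d-n,1\}.$$
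By Corollary 5, $\mathcal C(\theta)\asymp\sqrt d$ when $n\le(2-\epsilon)d$ for a fixed $\epsilon>0$, whereas $\mathcal C(\theta)\le\sigma\bar p$ when $n\ge2d-1$.

**Example 3 (Two-way fixed effects).** Let $G$ be a connected bipartite graph on $N$ vertices, representing customer groups and stores. Draw an edge $ij$ uniformly and set $x=e_i+e_j$. These features span a space of dimension $d=N-1$.

After a sign change on one side of $G$, the operator $\mathsf J_\theta$ of Appendix C sends $(u,v)$ to
$$\big((\beta_i-\beta_j)(u_i-u_j)-(\alpha_i-\alpha_j)(v_i-v_j)\big)_{ij\in G}.$$
This is the rigidity matrix of a planar framework with joints at $(\beta_i,-\alpha_i)$. So $k=1$ exactly when its generic rank is $2N-3$, that is, when $G$ is generically rigid in the plane (Laman, 1970).

Every 6-connected graph is generically rigid (Lovász and Yemini, 1982), and then $\mathcal C(\theta)\le\sigma\bar p$. A 3-regular graph has $3N/2$ edges, so $k\ge N/2-2$ and $\mathcal C(\theta)\asymp\sqrt d$, even if the graph is an expander.

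**Example 4 (The rate $\sqrt{\kappa T}$ occurs in high dimension).** Take $m$ equally likely segments, each with its own block of $d/m$ coordinates. The active block equals $\sqrt m\,(1,\xi_2,\dots,\xi_{d/m})$ and the others vanish. Then $\chi=\gamma=1$ and $\kappa\le3m$.

The restrictions of $(\alpha,2\beta)$ to the $m$ blocks lie in $\ker S_\theta$, and both $H_\theta$ and $W_\nu$ are diagonal with respect to them. Restricting (4.3) to their span can only lower its value, by (D.1) below. The calculation for Corollary 5(b), applied to each block, then gives
$$\mathcal C(\theta)\ge\sigma\underline p\sqrt{mb_1/b_2}$$
at regular parameters. The local minimax regret is thus of order $\sqrt{\kappa T}$, for arbitrarily large $d$.

## 6 Conclusion

At typical parameters, the leading cost of experimentation in personalized pricing is bounded in terms of the kurtosis of the features, whatever their number. For linear demand, the directions that need experiments are counted by a rigidity formula, and their cost is the value of a design problem.

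Three questions remain. We do not know whether the norm condition in Assumption 1 can be dropped at polynomial horizons. We do not know the smallest valid exponent $C_0$. Finally, our lower bound and exact constant concern linear demand only.

## Appendix A Proof of the regret upper bounds

### A.1 Overview

Both upper bounds follow from one finite-horizon estimate. For $B\ge2$, call an admissible instance *$B$-bounded* if
$$d,\quad \max_{\mathcal X}|x|,\quad \|\Sigma^{-1}\|,\quad \sigma,\quad L,\quad \bar p$$
are all at most $B$, and if $1/B\le b_\theta\le B$ and $\underline p+1/B\le p_\theta\le\bar p-1/B$ on $\mathcal X$.

**Lemma 6.** There is an absolute constant $C_1$ such that, for every $B$-bounded instance and every $T\ge B^{C_1}$,
$$\mathcal R_T(\theta)\le\varrho\sqrt T\min_{w\in\mathcal W_T}\Phi_{\theta,\eta}(w)+T^{9/20}.$$

We will also use the following bound. If $w\ge w_0>0$ and $\eta^2w_0\le1$, then
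$$Q(w)\succeq\frac{w_0\,\lambda_1(\Sigma)}{2+2\bar p^2}\,I.\tag{A.1}$$
Indeed, $\mathbb E(x^\top u)^2\le2h^\top S_\theta h+2\bar p^2\,\mathbb E(x^\top v)^2$. Add $\mathbb E(x^\top v)^2$ to both sides and multiply by $w_0$.

### A.2 Proof of Theorem 1

If $K\le2d$, Theorem 2 shows that, outside an event of probability $\delta$, a regular $\theta$ has
$$\lambda_K(S_\theta)\ge(\tau\delta)^2/(Cd^3).$$
Let $K'=\min\{K,2d\}$ and take the constant function $w=\sqrt{K'}\in\mathcal W_T$. For the stated horizons $\eta^2w\le1$, so (A.1) gives $Q(w)\succeq C^{-1}(\eta^{-2}S_\theta+wI)$. Hence
$$\operatorname{tr}Q(w)^{-1}\le C\Big\{\frac{K'}{w}+\frac{2d\,\eta^2}{\lambda_K(S_\theta)}\Big\},$$
where the last term is absent if $K>2d$. Since $\eta^2\le T^{-1/10}$, that term is at most one when $C_0$ is large enough.

Next, $h^\top\nabla_\theta p_\theta=\{\psi'(a_\theta)\,x^\top u-p_\theta\,x^\top v\}/b_\theta$, so $\|H_\theta\|\le(L^2+\bar p^2)\chi/b_1$. It follows that
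$$\Phi_{\theta,\eta}(w)\le C\sqrt{K'}\le C\sqrt{\kappa/\gamma}.$$
A regular instance is $B$-bounded with $B=CdR$, and $\varrho\le C$. Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 4(a)

Fix $\epsilon>0$. Measures $w\mu$ with $w$ continuous and strictly positive are weakly dense among finite measures on $\mathcal X$, because each point mass in the support is a limit of normalized bumps. The objective in (4.3) is weakly continuous wherever it is finite. So some such $w\mu$ has objective below $\mathcal C(\theta_0)+\epsilon$.

Block inversion gives
$$(\eta^{-2}S_{\theta_0}+W_{w\mu})^{-1}\to Z(Z^\top W_{w\mu}Z)^{-1}Z^\top\qquad(\eta\downarrow0).$$
Hence $\Phi_{\theta_0,\eta_0}(w)<\mathcal C(\theta_0)+\epsilon$ for some fixed $\eta_0>0$.

There are $w_T\in\mathcal W_T$ converging uniformly to $w$ on $\mathcal X$. The function $\Phi_{\theta,\eta_0}(w)$ is continuous in $(\theta,w)$, and $\Phi_{\theta,\eta}(w)$ is nondecreasing in $\eta$. Thus $\Phi_{\theta,\eta}(w_T)<\mathcal C(\theta_0)+\epsilon$ for all large $T$ and all $\theta$ in a fixed neighborhood of $\theta_0$. On a small enough neighborhood the instances are $B$-bounded for a common $B$. Apply Lemma 6 with $\varrho=1$. ∎

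### A.4 Proof of Lemma 6

Write $O^*(y)$ for a quantity of norm at most $(B\log T)^cy$, where $c$ is an absolute constant. Only finitely many such factors occur, so we may choose $C_1$ to make each of them at most $T^{1/100}$.

Each period costs $O^*(1)$, so events of probability $O^*(T^{-2})$ contribute negligibly. In the ball of radius $1/(2B^2)$ around $\theta$, the map $\theta'\mapsto p_{\theta'}(x)$ and its first two derivatives are $O^*(1)$. Also, $\eta^2\asymp T^{-1/10}$.

Consider a batch of size $n$ with $\widehat G=n^{-1}\sum z_tz_t^\top\succ0$. Equation (3.1) is the stationarity condition of a strongly convex function, so it has a unique solution $\theta'$. The mean value theorem gives
$$\bar A(\theta'-\theta)=e,\qquad e=\frac1n\sum\varepsilon_tz_t,\qquad\bar A=\frac1n\sum\bar g_t\,z_tz_t^\top\succeq\widehat G,\tag{A.2}$$
where $\bar g_t$ is a value of $g'$ between $z_t^\top\theta$ and $z_t^\top\theta'$.

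**Step 1: The burn-in stage and the design.** Stage 1 costs $O^*(T^{2/5})$. In this stage, $\mathbb E[z_tz_t^\top]$ is the Kronecker product of $\Sigma$ with a $2\times2$ matrix of determinant $(\bar p-\underline p)^2/4$. Its inverse is therefore $O^*(1)$.

Apply Hoeffding's inequality entrywise. With probability $1-O^*(T^{-2})$, the following are all within $O^*(T^{-1/5})$ of their means:

- the matrix $\widehat G$ and the vector $e$;
- the empirical versions of $S_\theta$ and $H_\theta$;
- the empirical versions of $\mathbb E[b_\theta1_P]$ and $\mathbb E[xx^\top1_P]$, for each cell $P$.

We condition on a Stage 1 history with these properties. By (A.2), $\widetilde\theta-\theta=O^*(T^{-1/5})$.

Uniformly in $w\in\mathcal W_T$, the plug-in version of $Q(w)$ has error $O^*(\eta^{-2}T^{-1/5})=O^*(T^{-1/10})$. By (A.1), $Q(w)^{-1}=O^*(1)$. Hence $\widehat\Phi-\Phi_{\theta,\eta}=O^*(T^{-1/10})$ uniformly, and
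$$\Phi_{\theta,\eta}(\widehat w)\le\min_{\mathcal W_T}\Phi_{\theta,\eta}+O^*(T^{-1/10}).\tag{A.3}$$

**Step 2: The localized stage.** The prices are within $O^*(T^{-1/20})$ of $p_\theta(x_t)$, so no clipping occurs. By (2.1) and the symmetry of the signs, this stage costs at most
$$\varrho\,T_2\,\mathbb E\big[b_\theta\{(p_{\widetilde\theta}-p_\theta)^2+\eta^2\widehat w\}\big]=\varrho\sqrt T\,\mathbb E[b_\theta\widehat w]+O^*(T^{1/5}).\tag{A.4}$$

From now on $\widehat G$, $\bar A$ and $e$ refer to Stage 2. Its regressors are i.i.d. with second moment $S_{\widetilde\theta}+\eta^2W_{\widehat w\mu}$. By Hoeffding's inequality, with probability $1-O^*(T^{-2})$,
$$\widehat G=\eta^2\{Q(\widehat w)+O^*(T^{-1/10})\}.\tag{A.5}$$
Condition on regressors satisfying (A.5). The noises are then independent, centered and $\sigma$-sub-Gaussian.

**Step 3: The committing stage.** With probability $1-O^*(T^{-2})$, we have $\widehat G^{-1/2}e=O^*(T_2^{-1/2})$. Put $\Delta=\widehat\theta-\theta$. By (A.2), $\Delta^\top\widehat G\Delta\le\Delta^\top e$. Together with (A.5), this gives $\Delta=O^*(T^{-1/4})$.

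Let
$$A=T_2^{-1}\sum g'(z_t^\top\theta)z_tz_t^\top\succeq\widehat G,\qquad \Delta_0=A^{-1}e.$$
Since $A-\bar A=O^*(T^{-1/4})$ and $A^{-1}=O^*(T^{1/10})$,
$$\Delta-\Delta_0=A^{-1}(A-\bar A)\Delta=O^*(T^{-2/5}).$$
Consequently $p_{\widehat\theta}-p_\theta=\Delta_0^\top\nabla_\theta p_\theta+O^*(T^{-2/5})$ on $\mathcal X$. By (2.1), Stage 3 costs at most $\varrho\,T\,\Delta_0^\top H_\theta\Delta_0+O^*(T^{7/20})$.

Averaging over the Stage 2 noise,
$$\mathbb E[\Delta_0\Delta_0^\top]\preceq\frac{\sigma^2}{T_2}A^{-1}\widehat GA^{-1}\preceq\frac{\sigma^2}{T_2}A^{-1}\preceq\frac{\sigma^2}{T_2}\widehat G^{-1}=\frac{\sigma^2}{\sqrt T}\big\{Q(\widehat w)^{-1}+O^*(T^{-1/10})\big\}.$$
Adding the three stages gives $\varrho\sqrt T\,\Phi_{\theta,\eta}(\widehat w)+O^*(T^{2/5})$. The lemma follows from (A.3). ∎

## Appendix B Proof of the spectral gap: Theorem 2

### B.1 Two lemmas

**Lemma 7 (A pencil of subspaces has bounded length).** Let $A(t)=A_0+tA_1$ be linear maps from $\mathbb R^{2d}$ into a real Hilbert space, injective for all $t\in\mathbb R$. Suppose at most $d$ columns of $A_1$ are nonzero. Let $P_t^\perp$ project onto the orthogonal complement of the range of $A(t)$. Then
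$$\int_{\mathbb R}\big\|P_t^\perp A_1\{A(t)^*A(t)\}^{-1/2}\big\|_F\,dt\le\pi d.$$

*Proof.* The exterior product $\Psi(t)$ of the columns of $A(t)$ is a nowhere-zero polynomial curve of degree at most $d$ in a finite-dimensional space. By the spherical Crofton formula (Edelman and Kostlan, 1995), the length of $\Psi/|\Psi|$ equals $\pi$ times the expected number of real zeros of $\langle\zeta,\Psi(t)\rangle$, where $\zeta$ is standard Gaussian. The length is therefore at most $\pi d$.

It remains to show that the integrand is the speed of $\Psi/|\Psi|$. Fix $t$, and multiply the pencil on the right by the constant matrix $\{A(t)^*A(t)\}^{-1/2}$. This rescales $\Psi$ by a constant and makes the columns $c_1,\dots,c_{2d}$ orthonormal at $t$. The component of $\Psi'(t)$ orthogonal to $\Psi(t)$ is then
$$\sum_i c_1\wedge\cdots\wedge P_t^\perp c_i'\wedge\cdots\wedge c_{2d}.$$
The summands are mutually orthogonal, so the squared speed is $\sum_i\|P_t^\perp c_i'\|^2$, as required. ∎

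**Lemma 8 (Products of features escape every small subspace).** Suppose Assumption 1 holds. Let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal, with $K\ge8\kappa\chi^2/\gamma$, and put $F_{jl}(x)=x_j\,x^\top u_l$. For every subspace $E\subset L^2(\mu)$ of dimension at most $2d$,
$$\sum_{j=1}^d\sum_{l=1}^K\operatorname{dist}(F_{jl},E)^2\ge4d.$$

*Proof.* Let $\Pi=\sum_lu_lu_l^\top$. The operator $\mathcal G=\sum_{j,l}F_{jl}\otimes F_{jl}$ on $L^2(\mu)$ has kernel $(x^\top y)(x^\top\Pi y)$. By Assumption 1,
$$\operatorname{tr}\mathcal G=\mathbb E\big[|x|^2|\Pi x|^2\big]\ge\gamma dK\ge8\kappa\chi^2d.$$
We have $\mathbb E(x^\top v)^4\le\kappa\chi^2|v|^4$ for all $v$. For independent $x,y\sim\mu$, the Cauchy–Schwarz inequality in $x$ therefore gives
$$\|\mathcal G\|_F^2=\mathbb E\big[(x^\top y)^2(x^\top\Pi y)^2\big]\le\kappa\chi^2\,\mathbb E\big[|y|^2|\Pi y|^2\big]=\kappa\chi^2\operatorname{tr}\mathcal G.$$
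If $P_E$ is the projection onto $E$, it follows that
$$\operatorname{tr}(P_E\mathcal G)\le\sqrt{2d}\,\|\mathcal G\|_F\le\tfrac12\operatorname{tr}\mathcal G.$$
The sum in the lemma equals $\operatorname{tr}\mathcal G-\operatorname{tr}(P_E\mathcal G)$, which is at least $4\kappa\chi^2d\ge4d$. ∎

### B.2 Completing the proof

Put $f(x)=\psi(x^\top\alpha)$. We may assume that some $\beta$ makes $\theta$ regular, so that $\underline p\,b_1\le f\le\bar p\,b_2$ on $\mathcal X$. For every $\beta\in\mathbb R^d$, define $\mathsf M_\beta:\mathbb R^{2d}\to L^2(\mu)$ by
$$(\mathsf M_\beta h)(x)=\frac{(x^\top\beta)(x^\top u)}{f(x)}-x^\top v.$$
At regular parameters, $h^\top S_\theta h=\|p_\theta\,\mathsf M_\beta h\|^2\ge\underline p^2\|\mathsf M_\beta h\|^2$.

Set $\epsilon=s/\underline p$. If $\epsilon>1/2$, the theorem is trivial for large $C$, so assume $\epsilon\le1/2$.

**Step 1: The average speed is small.** Define the injective map $A_\beta h=(\mathsf M_\beta h,\epsilon h)$. Let $P_\beta^\perp$ project onto the orthogonal complement of its range, and put
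$$V_j(\beta)=\big\|P_\beta^\perp\,(\partial_{\beta_j}A_\beta)\,(A_\beta^*A_\beta)^{-1/2}\big\|_F.$$
The map $A_\beta$ is affine in $\beta_j$, and $(\partial_{\beta_j}A_\beta)h=(x_j\,x^\top u/f,\,0)$ depends only on $u$. By Lemma 7, $\int V_j\,d\beta_j\le\pi d$ for any values of the other coordinates. Since $\beta$ is $\tau$-diffuse,
$$\mathbb E\sum_{j=1}^dV_j(\beta)\le\pi d^2/\tau.\tag{B.1}$$

**Step 2: Small eigenvalues force a large speed.** Suppose $\theta$ is regular and $\lambda_K(S_\theta)\le s^2$. Then $\mathsf M_\beta^*\mathsf M_\beta$ has $K$ orthonormal eigenvectors with eigenvalues at most $\epsilon^2$. Let $N$ be their span. For $h=(u,v)\in N$,
$$|v|\le\|x^\top v\|\le\epsilon|h|+\sqrt\chi\,|u|/\underline p.$$
Hence $|h|\le c_1|u|$ on $N$, where $c_1=2(1+\sqrt\chi/\underline p)$.

We can therefore choose a basis $h_l=(u_l,v_l)$ of $N$ in which the $u_l$ are orthonormal. The matrix with columns $h_l$ has norm at most $c_1$, so
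$$(A_\beta^*A_\beta)^{-1}=(\mathsf M_\beta^*\mathsf M_\beta+\epsilon^2I)^{-1}\succeq\frac{P_N}{2\epsilon^2}\succeq\frac1{2c_1^2\epsilon^2}\sum_lh_lh_l^\top.$$

Let $E$ be the range of $\mathsf M_\beta$. The space $E^\perp\times\{0\}$ is orthogonal to the range of $A_\beta$. Applying Lemma 8 to the subspace $fE$, we obtain
$$\sum_jV_j^2\ge\frac{\sum_{j,l}\operatorname{dist}(F_{jl}/f,E)^2}{2c_1^2\epsilon^2}\ge\frac{\sum_{j,l}\operatorname{dist}(F_{jl},fE)^2}{2c_1^2\epsilon^2\bar p^2b_2^2}\ge\frac{2d}{c_1^2\epsilon^2\bar p^2b_2^2}.$$
Thus $\sum_jV_j\ge\sqrt d/(Cs)$ on the event in Theorem 2. Markov's inequality and (B.1) finish the proof. ∎

## Appendix C Proof of Theorem 3

For every $\theta\in\mathbb R^{2d}$, admissible or not, define a map from $\mathbb R^{2d}$ to functions on $\mathcal X$ by
$$(\mathsf J_\theta h)(x)=b_\theta(x)\,x^\top u-a_\theta(x)\,x^\top v.$$
If $\theta$ is admissible, then $(u,v)\in\ker\mathsf J_\theta$ exactly when $(u,2v)\in\ker S_\theta$. Hence $k(\theta)=2d-\operatorname{rank}\mathsf J_\theta$.

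The range of $\mathsf J_\theta$ lies in the finite-dimensional space of quadratic forms on $\mathcal X$, and $\mathsf J_\theta$ is linear in $\theta$. Its rank therefore attains its maximum value $r$ outside a proper algebraic set.

### C.1 Proof of part (a)

We show that $r$ is the minimum cost of a cover of $\mathcal X$.

**Every cover costs at least $r$.** Let $U$ be a nonzero subspace. On $\mathcal X\cap U$, the function $\mathsf J_\theta h$ depends only on the orthogonal projections of $h$ and $\theta$ onto $U\times U$. It vanishes when these projections are linearly dependent. The restriction to $\mathcal X\cap U$ thus has rank at most $2\dim U-1$. Summing over a cover proves the claim.

**Some cover costs at most $r$.** Choose a finite set $F\subset\mathcal X$ such that every polynomial of degree at most $2d$ vanishing on $F$ also vanishes on $\mathcal X$. This is possible because these polynomials form a finite-dimensional space.

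For $P\subset F$, let $\mathsf J_\theta^P$ denote the restriction to $P$. Fix $\theta$ such that $b_\theta$ has no zero on $F$ and every $\mathsf J_\theta^P$ has its maximum rank. We prove by induction on $|P|$ that each nonempty $P$ has a cover of cost at most $\operatorname{rank}\mathsf J^P_\theta$.

Each $h\in\ker\mathsf J^P_\theta$ determines a function $\phi$ on $P$ through
$$x^\top u=\phi(x)\,a_\theta(x),\qquad x^\top v=\phi(x)\,b_\theta(x).$$
Suppose first that all such $\phi$ are constant, as happens when $|P|=1$. The kernel is then $\mathbb R\theta+(P^\perp\times P^\perp)$. So the rank is $2\dim\operatorname{span}P-1$, and the cover $\{\operatorname{span}P\}$ works.

Otherwise, fix $h$ with $\phi$ nonconstant, and let $E$ be the range of $\mathsf J_\theta^P$. For any $\theta'$, the rank of $\mathsf J^P_{\theta+t\theta'}$ is constant near $t=0$. Its kernel therefore contains a smooth curve $h_t$ with $h_0=h$. Differentiating $\mathsf J^P_{\theta+t\theta'}h_t=0$ at zero shows that $\mathsf J^P_{\theta'}h\in E$. On the other hand,
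$$\mathsf J^P_{\theta'}h=\phi\,(b_{\theta'}a_\theta-a_{\theta'}b_\theta)=-\phi\,\mathsf J^P_\theta\theta'.$$
Since $\theta'$ is arbitrary, $\phi E\subset E$.

The indicators of the level sets $P_1,\dots,P_m$ of $\phi$ are polynomials in $\phi$, so they also preserve $E$. Thus $E$ is the direct sum of its restrictions to the $P_i$, and
$$\operatorname{rank}\mathsf J_\theta^P=\sum_i\operatorname{rank}\mathsf J_\theta^{P_i}.$$
Each $P_i$ is smaller than $P$, so the induction is complete.

We now have a cover $\{U_i\}$ of $F$ with cost at most $r\le2d$, and hence with at most $2d$ members. Suppose that some $x_0\in\mathcal X$ lies in none of them. For each $i$, choose a linear form that vanishes on $U_i$ but not at $x_0$. The product of these forms vanishes on $F$ but not at $x_0$, contradicting the choice of $F$. So $\{U_i\}$ covers $\mathcal X$. ∎

### C.2 Proof of part (b)

Both $k$ and $\kappa$ are invariant under invertible linear maps, so assume $\Sigma=I$. By the proof of part (a), $\dim\ker\mathsf J_\theta\ge k$ for *every* $\theta\in\mathbb R^{2d}$. We may therefore take $\theta$ to be standard Gaussian.

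Put $\zeta(x)=a_\theta(x)+ib_\theta(x)$. Almost surely, it is nonzero for $\mu$-almost every $x$. Define
$$\omega(x)=\zeta(x)/\overline{\zeta(x)},\qquad\Omega=\mathbb E_x\big[\omega(x)\,xx^\top\big].$$

Identify $h=(u,v)$ with $q=u+iv\in\mathbb C^d$. If $\mathsf J_\theta h=0$, then $(x^\top q)\overline{\zeta(x)}$ is real, which means that $x^\top q=\omega(x)\,x^\top\bar q$. Multiplying by $x$ and averaging gives $q=\Omega\bar q$.

The real-linear map $q\mapsto\Omega\bar q$ has the symmetric matrix
$$\begin{pmatrix}\operatorname{Re}\Omega&\operatorname{Im}\Omega\\ \operatorname{Im}\Omega&-\operatorname{Re}\Omega\end{pmatrix},$$
whose squared Frobenius norm is $2\|\Omega\|_F^2$. The map acts as $+1$ on $\ker\mathsf J_\theta$ and as $-1$ on $i\ker\mathsf J_\theta$. Hence, for independent $x,y\sim\mu$,
$$k\le\|\Omega\|_F^2=\mathbb E_{x,y}\big[(x^\top y)^2\,\omega(x)\overline{\omega(y)}\big].\tag{C.1}$$

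Now fix $x,y$ and average over $\theta$. The vectors $\zeta(x)/|x|$ and $\zeta(y)/|y|$ are standard Gaussian in $\mathbb R^2$, with cross-covariance $\rho I$, where $\rho=x^\top y/(|x||y|)$. The function $\zeta\mapsto\zeta/\bar\zeta$ is even, has mean zero and has modulus one. Its Hermite expansion therefore contains only even degrees $j\ge2$, with squared norms $c_j$ that sum to one. By Mehler's formula,
$$\mathbb E_\theta\big[\omega(x)\overline{\omega(y)}\big]=\sum_jc_j\rho^j\le\rho^2.$$

Substitute this into (C.1). Using $2|x|^{-2}|y|^{-2}\le|x|^{-4}+|y|^{-4}$ and the symmetry between $x$ and $y$, we get
$$k\le\mathbb E\frac{(x^\top y)^4}{|x|^2|y|^2}\le\mathbb E\frac{(x^\top y)^4}{|y|^4}\le\kappa.\qquad∎$$

## Appendix D Proof of the minimax lower bound and Corollary 5

We use two elementary facts. First, if $A\succ0$ and $Z$ has full column rank, then
$$A^{-1}\succeq Z(Z^\top AZ)^{-1}Z^\top.\tag{D.1}$$
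This holds because multiplying the right side by $A^{1/2}$ on both sides gives an orthogonal projection.

Second, for linear demand $\nabla_\theta p_\theta=(x,-2p_\theta x)/(2b_\theta)$. Thus
$$h^\top H_\theta h=\mathbb E\Big[\frac{p_\theta^2}{4b_\theta}(x^\top v)^2\Big]\qquad\text{for }h\in\ker S_\theta.\tag{D.2}$$
A nonzero $h\in\ker S_\theta$ has $v\ne0$, so $H_\theta$ is positive definite on $\ker S_\theta$.

### D.1 Proof of Theorem 4(b)

The idea is to measure every past price against the *terminal* posterior mean. The resulting deviations determine both the revenue lost and the information gained in the degenerate directions.

**Step 1: Reduction to a posterior quantity.** Draw $\theta\sim\mathcal N(\theta_0,T^{-2/5}I)$. The observation model makes sense for every $\theta$. Set
$$y_t=\frac{(x_t,-2p_tx_t)}{2\sqrt{b_{\theta_0}(x_t)}},\qquad F=\sum_{t=1}^T(y_t^\top\theta)^2.$$
For $|\theta-\theta_0|\le T^{-1/6}$, the loss in period $t$ is
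$$\frac{\{a_\theta(x_t)-2p_tb_\theta(x_t)\}^2}{4b_\theta(x_t)}=(1+o(1))(y_t^\top\theta)^2,$$
uniformly. Also $F=O(T|\theta|^2)$, so parameters outside this ball contribute $o(1)$ to $\mathbb EF$. It suffices to show that $\liminf\mathbb EF/\sqrt T\ge\mathcal C(\theta_0)$.

The policy does not depend on $\theta$, so it cancels from the posterior. The posterior at time $T$ is Gaussian, with some mean $m$ and with covariance
$$\Gamma=\Big(T^{2/5}I+\sigma^{-2}\sum_tz_tz_t^\top\Big)^{-1}.$$
Therefore $\mathbb EF/\sqrt T=\mathbb EY_T$, where
$$Y_T=\frac1{\sqrt T}\sum_t(y_t^\top m)^2+\frac1{\sqrt T}\sum_ty_t^\top\Gamma y_t\ \ge0.$$

Let $y_t^0$ be $y_t$ with $p_t$ replaced by $p_{\theta_0}(x_t)$. By Jensen's inequality and the law of large numbers,
$$m\to\theta_0,\qquad\frac1T\sum_ty_t^0y_t^{0\top}\to H_{\theta_0}\tag{D.3}$$
in probability.

In Step 2 we show that $\liminf Y_T\ge\mathcal C(\theta_0)$ along every deterministic sequence of histories with $T\to\infty$ that satisfies (D.3). Consequently, for each $\epsilon>0$, we have $Y_T\ge\mathcal C(\theta_0)-\epsilon$ whenever $T$ is large and both errors in (D.3) are small. This event has probability tending to one. Since $Y_T\ge0$, the theorem follows.

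**Step 2: A pathwise bound.** Take such a sequence. We may assume that its lower limit is finite and pass to a subsequence along which $Y_T$ converges to it. Define
$$\nu_T=\frac1{\sqrt T}\sum_t\{p_t-p_m(x_t)\}^2\,\delta_{x_t}.$$
The first term of $Y_T$ equals $\int b_m^2/b_{\theta_0}\,d\nu_T$. Hence the $\nu_T$ have bounded mass. Since $\mathcal X$ is compact, we may assume that $\nu_T\to\nu$ weakly. The first term then converges to $\int b_{\theta_0}\,d\nu$.

Bounded mass and $m\to\theta_0$ also imply $T^{-1}\sum_t\{p_t-p_{\theta_0}(x_t)\}^2\to0$. By (D.3),
$$\widehat H_T:=\frac1T\sum_ty_ty_t^\top\to H_{\theta_0}.$$

Since $\theta_0$ is generic, $S_\theta$ is continuous and has constant rank near $\theta_0$. We can therefore choose bases $Z_T$ of $\ker S_m$ that converge to a basis $Z$ of $\ker S_{\theta_0}$. For $h\in\ker S_m$, we have $z_t^\top h=\{p_m(x_t)-p_t\}\,x_t^\top v$. Hence
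$$\frac{Z_T^\top\Gamma^{-1}Z_T}{\sqrt T}=T^{-1/10}Z_T^\top Z_T+\sigma^{-2}Z_T^\top W_{\nu_T}Z_T\ \longrightarrow\ \sigma^{-2}Z^\top W_\nu Z.$$

By (D.1), the second term of $Y_T$ is at least
$$\operatorname{tr}\Big[(Z_T^\top\widehat H_TZ_T)\big(T^{-1/2}Z_T^\top\Gamma^{-1}Z_T\big)^{-1}\Big].$$
This trace is bounded and $Z^\top H_{\theta_0}Z\succ0$, so $Z^\top W_\nu Z$ is invertible. The trace therefore converges to $\sigma^2\operatorname{tr}[(Z^\top H_{\theta_0}Z)(Z^\top W_\nu Z)^{-1}]$. Thus $\lim Y_T$ is at least the objective in (4.3) at $\nu$, which is at least $\mathcal C(\theta_0)$. ∎

### D.2 Proof of Corollary 5

**Part (a).** Take $d\nu=c\,(p_\theta^2/b_\theta)\,d\mu$ with $c>0$. By (D.2), $Z^\top W_\nu Z=4c\,Z^\top H_\theta Z$. The objective in (4.3) is then $c\,\mathbb E[p_\theta^2]+\sigma^2k/(4c)$. Minimize over $c$ and apply Theorem 3(b).

**Part (b).** The kernel is spanned by $h=(\alpha,2\beta)$. By (D.2), $h^\top H_\theta h=\mathbb E[b_\theta p_\theta^2]=\mathbb E[r_\theta^\star]$. If $\int b_\theta\,d\nu=c$, then
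$$h^\top W_\nu h=4\int b_\theta^2\,d\nu\le4c\max_{\mathcal X}b_\theta,$$
with equality when $\nu$ is supported on the maximizers of $b_\theta$. It remains to minimize $c+\sigma^2\mathbb E[r_\theta^\star]/(4c\max_{\mathcal X}b_\theta)$ over $c$.

**Part (c).** Choose $Z$ with $Z^\top H_\theta Z=I$, and let $Z_2$ be its lower $d\times k$ block. By (D.2),
$$\frac1n\sum_{x\in\mathcal X}\frac{p_\theta(x)^2}{4b_\theta(x)}\,Z_2^\top xx^\top Z_2=I.$$
Each summand, including the factor $1/n$, is at most $I$. So $|Z_2^\top x|^2\le4n\,b_\theta(x)/\underline p^2$ for every $x\in\mathcal X$. If $\int b_\theta\,d\nu=c$, it follows that $\operatorname{tr}(Z^\top W_\nu Z)\le4nc/\underline p^2$.

For a positive definite $k\times k$ matrix $A$, we have $\operatorname{tr}A^{-1}\ge k^2/\operatorname{tr}A$. The objective in (4.3) is therefore at least
$$c+\frac{\sigma^2\underline p^2k^2}{4nc}\ \ge\ \frac{\sigma\underline p\,k}{\sqrt n}.\qquad∎$$
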